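# Constrained LQ problem with jumps on a long horizon and the growth of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cone-constrained linear-quadratic problem behind mean-variance portfolio selection when prices jump. With constant coefficients and a positive premium, the best Sharpe ratio $S_T$ grows exponentially in the horizon $T$ if either the constraint or the jumps are absent. We show that this can fail when both are present, and we find the law that replaces it.

Assume bounded local first and second moments, uniformly positive premia on the cone, and an averaging condition that covers i.i.d., Lévy and irreducible finite-state regime-switching markets. Then either $S_T$ grows at least exponentially, or its growth is given by an explicit integral that involves only the premia and the upward jumps. For uniform power tails of index $\alpha>2$ in continuous time, no averaging is needed. In that case $S_T^2$ is of order $T^{\alpha-1}$, a scalar backward equation gives its exact asymptotics, and efficient portfolios asymptotically minimize their upper tail, whatever the covariance matrix.

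Finally, for constant drift, constant nondegenerate covariance and any closed convex cone, we find sharp bounds for $S_T$ over all jump structures. The two extremes are the Brownian market and a limit of markets with a single default.

## 1 Introduction

Dynamic mean-variance portfolio selection is a stochastic linear-quadratic (LQ) problem with a scalar state. When the interest rate is deterministic, the efficient frontier is a half-line. Its slope $S_T$ is the best Sharpe ratio that can be reached by time $T$. For the Black–Scholes market, Zhou and Li [17] found
$$1+S_T^2=e^{\theta^2T},\tag{1.1}$$
where $\theta$ is the best instantaneous Sharpe ratio. Li and Ng [11] found the analogue $(1+\theta^2)^T$ in discrete time. Formula (1.1) remains true with Lévy jumps, if their variance is counted in $\theta$. Without jumps, it also remains true when the portfolio is restricted to a cone, if $\theta$ is computed over the cone. See Li, Zhou and Lim [12] and Hu and Zhou [9].

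Under a cone constraint the value function has two quadratic pieces, one for wealth below a target and one for wealth above it. A jump can carry the wealth across the target, and this couples the two Riccati equations. Czichowsky and Schweizer [5] characterized the coupled pair for semimartingales, and Cui, Li and Li [3] did so in discrete time. Dong [6], whose paper is our starting point, solved the coupled backward equations for random coefficients and one default, and derived the frontier without short sales. Hu, Shi and Xu [8] treated Poisson jumps. Shi and Xu [16] treated deterministic coefficients with bounded jumps, and pointed out that several earlier papers had missed the coupling.

These works express $S_T$ through the solution of the coupled system, but they do not say how large it is. It is remarked in [5], without details, that the Lévy case behaves differently from the unconstrained one. We know of no earlier work on how the tail of the jumps affects the growth of $S_T$.

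We show that the coupling can change the order of growth. Let $b_t$ be the vector of premia, $\nu_t$ the jump intensity measure and $\Gamma$ the cone. Suppose that the local first and second moments are bounded and that the premium is uniformly positive on $\Gamma$, as it is for a long-only investor in stocks whose premia are bounded away from zero. Put
$$H_t(q)=\max_{u\in\Gamma,\ |u|\le1}\Big\{2q\,u\cdot b_t-\int\big((u\cdot z-1)^+\big)^2\nu_t(dz)\Big\},$$
and suppose that $H_t$ has a time average $\bar H$ in the sense of Assumption 2.3. Our main result, Theorem 4.1, says that either $S_T$ grows at least exponentially, or $\bar H(q)=o(q)$ as $q\downarrow0$ and
$$\int_{1/(1+S_T^2)}^{1}\frac{dq}{\bar H(q)}\sim T\qquad(T\to\infty).\tag{1.2}$$
The theorem holds in discrete and in continuous time. The diffusion coefficient does not appear in (1.2). For one stock with constant coefficients, premium $b>0$ and no short sales, it gives the following.

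| Upward jumps | Growth of the Sharpe ratio |
|---|---|
| bounded | at least exponential |
| Gaussian returns in discrete time | $\log S_T^2\sim(9\theta^2T^2/2)^{1/3}$ |
| lognormal, with log-variance $\sigma^2$ | $\log S_T^2\sim(\log T)^2/(2\sigma^2)$ |
| tail $Cx^{-\alpha}$ with $\alpha>2$ | $S_T^2\sim\frac{(\alpha-1)(\alpha-2)}{2C}\big(\frac{2b}{\alpha}\big)^\alpha T^{\alpha-1}$ |

Thus a ban on short sales destroys exponential growth in the models of Merton [13] and Kou [10]. It does so even in the Black–Scholes model, if trading takes place on a grid with fixed step.

For uniform power tails in continuous time we can drop the averaging condition and allow general random coefficients (Theorem 4.2). The Riccati system is then asymptotically replaced by one backward equation whose driver does not involve the martingale part. Almost all the variance of an efficient portfolio comes from outcomes above its mean. Its composition minimizes the upper tail per unit of premium.

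For general premia in continuous time, the *worst* admissible portfolio matters as much as the best. Let the drift and the nondegenerate covariance be constant. Let $\theta_+$ and $-\theta_-$ be the largest and smallest instantaneous Sharpe ratios on the cone, the zero portfolio having ratio $0$. Theorem 5.1 shows that, whatever the jumps, $S_T^2$ lies between
$$\theta_+^2\int_0^Te^{\theta_+^2t}dt\qquad\text{and}\qquad\theta_+^2\int_0^Te^{\theta_-^2t}dt .$$
The first number is the Brownian value. For convex cones, the second is the limit along markets with one rare default. Theorem 5.2 gives the exact exponential rate for Lévy markets with nondegenerate covariance.

The mechanism behind (1.2) is as follows. An investor who has overshot the target and can only earn positive premia has no way back. It has been observed that such an investor may leave the market [3, 16], and would prefer to withdraw the surplus [4]. On a long horizon a shortfall is cheap, because there is time to repair it, while an overshoot keeps its full cost. Positions must then be so small that the ordinary fluctuations of the wealth are negligible. Our proofs make this quantitative.

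We use the two-piece test functions of [5, 6, 9]. The limiting backward equation has the driver met in optimal liquidation by Ankirchner, Jeanblanc and Kruse [1]. The extremal default is in the spirit of the two-point laws of moment problems [15], and we verify it by a Hansen–Jagannathan bound [7] with a signed density, as in [3].

Section 2 gives the model. Section 3 introduces the reduced Hamiltonian and proves the basic estimates. Section 4 proves the long-horizon theorems, and Section 5 treats general premia. Section 6 applies the results to specific markets.

## 2 The Model and Assumptions

Let $(\Omega,\mathcal F,\{\mathcal G_t\},\mathbb P)$ satisfy the usual conditions, with $\mathcal G_0$ trivial, and write $E_s=E[\,\cdot\,|\mathcal G_s]$. Time is measured by a deterministic, nondecreasing, right-continuous clock $A$ with $A_n=n$ for all integers $n\ge0$. The choice $A_t=t$ gives continuous trading, and $A_t=\lfloor t\rfloor$ gives the multi-period model. An integral $\int_s^t$ is taken over $(s,t]$. We write $f\sim g$ if $f/g\to1$, and $u'$ for the transpose of $u$.

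The cumulative excess returns of $m$ assets form a semimartingale $R$. The next assumption is in force throughout.

**Assumption 2.1.** We have $R=\int b\,dA+M$, where $M$ is a locally square integrable martingale. The compensators of $[R]$ and of the jump measure of $R$ are $\int c\,dA$ and $\nu_t(dz)\,dA_t$. Here $b,c,\nu$ are predictable, and for some $K\ge1$ and all $u\in\mathbb R^m$,
$$|b_t|\le K,\qquad\int(u\cdot z)^2\nu_t(dz)\le u'c_tu\le K|u|^2 .$$

The inequality between $\nu$ and $c$ is only a choice of versions. Note that $d\langle M\rangle\le c\,dA$. The market of [6] is the case in which $A_t=t$ and $\nu_t$ is a multiple of a point mass before the default and zero afterwards.

Let $\Gamma\ne\{0\}$ be a closed cone in $\mathbb R^m$, not necessarily convex. The set $\mathcal U_T$ of admissible controls consists of the predictable $\Gamma$-valued processes $\pi$ with $E\int_0^T|\pi|^2dA<\infty$. The discounted gain and the shortfall from the target $1$ are
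$$G_t=\int_0^t\pi\cdot dR,\qquad Y_t=1-G_t .$$
Both have square integrable suprema on $[0,T]$. Put $S(\pi)=EG_T/\sqrt{\operatorname{Var}G_T}$ if $EG_T>0$, and $S(\pi)=0$ otherwise. Let $S_T=\sup_{\pi\in\mathcal U_T}S(\pi)$. Then the efficient frontier is $\operatorname{Var}G_T=(EG_T)^2/S_T^2$.

Since $\min_{k\ge0}E(1-kG_T)^2=1/(1+S(\pi)^2)$, the frontier is determined by the constrained LQ problem
$$p_T:=\inf_{\pi\in\mathcal U_T}EY_T^2=\frac1{1+S_T^2}.\tag{2.1}$$
In the notation of [6], $p_T=N_0e^{-2\int_0^Tr_sds}$. Clearly $p_T$ is nonincreasing in $T$. We never need the infimum to be attained.

**Assumption 2.2.** There is $\beta\in(0,1]$ such that $u\cdot b_t\ge\beta|u|$ for all $u\in\Gamma$.

For $\pi\in\mathbb R^m$, $y\ge0$ and $q>0$, define the cost of overshooting and the reduced Hamiltonian by
$$\Psi_t(\pi,y)=\int\big((\pi\cdot z-y)^+\big)^2\nu_t(dz),\qquad\Psi_t(u)=\Psi_t(u,1),$$
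$$H_t(q)=\max_{u\in\Gamma,\ |u|\le1}\{2q\,u\cdot b_t-\Psi_t(u)\}.\tag{2.2}$$
The function $\Psi_t$ is continuous, so $H$ is predictable and a predictable maximizer can be selected.

The two theorems of Section 4 each use one of the following assumptions.

**Assumption 2.3 (averaging).** There are a function $\bar H:(0,1]\to(0,\infty)$ and a constant $K_1\ge1$ such that $\bar H(q)/q$ is nondecreasing, $\bar H(q)/q^2$ is nonincreasing, and $H_t(q)\le K_1\bar H(q)$. Moreover, for each $\delta>0$ there is an integer $L\ge1$ such that, for all integers $n\ge0$ and all $q\in(0,1]$,
$$\Big|E_n\int_n^{n+L}H_t(q)\,dA_t-L\bar H(q)\Big|\le\delta L\bar H(q).$$

**Example.** Let $(b_t,\nu_t)$ be a function of $\iota_{t-}$, where $\iota$ is an irreducible, time-homogeneous, finite-state Markov chain with respect to $\{\mathcal G_t\}$, in discrete or continuous time. Prices may jump together with the chain. Let $(\mu_i)$ be the stationary law and $H^{(i)}$ the Hamiltonian in state $i$. Then Assumption 2.3 holds with $\bar H=\sum_i\mu_iH^{(i)}$ and $K_1=1/\min_i\mu_i$. This follows from (3.3) below and from the convergence of the mean occupation times. With one state we get the Lévy and i.i.d. markets, where $\bar H=H$.

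**Assumption 2.4 (power tails).** The clock is $A_t=t$. There are $\alpha>2$ and a predictable field $\Phi_t(u)$, continuous and positively homogeneous of degree $\alpha$ in $u\in\Gamma$, with $K^{-1}|u|^\alpha\le\Phi_t(u)\le K|u|^\alpha$. Moreover $\Psi_t(u)/\Phi_t(u)\to1$ as $u\to0$ in $\Gamma\setminus\{0\}$, uniformly in $(t,\omega)$.

## 3 The Reduced Hamiltonian

Assumption 2.2 holds in this section.

### 3.1 The form of the Hamiltonian

We say that a process *has drift* $g$ if it differs from $\int g\,dA$ by a martingale. Given $\pi\in\mathcal U_T$, let
$$\rho=\inf\{t:Y_t\le0\}\wedge T,\qquad\hat\pi=\pi1_{[0,\rho]},$$
and let $\hat Y$ be the shortfall of $\hat\pi$. We call $\pi$ *stopped* if $\pi=\hat\pi$. We write
$$y_t=Y_{t-}^+,\qquad U_t=(Y_t^+)^2,\qquad V_t=(Y_t^-)^2,\qquad\Lambda_t(q)=qU_t+V_t .$$

**Lemma 3.1.** *Every $\pi\in\mathcal U_T$ satisfies*
$$EY_T^2\ge E\hat Y_T^2+E(Y_T-\hat Y_T)^2.\tag{3.1}$$
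*If $\pi$ is stopped, then $V$ has drift $\Psi_t(\pi_t,y_t)$, and $\Lambda(q)$ has drift*
$$\ell_t(q)=-2qy_t\,\pi_t\cdot b_t+\Psi_t(\pi_t,y_t)+q\big[\pi_t'c_t\pi_t-\Psi_t(\pi_t,y_t)\big].\tag{3.2}$$
*The bracket lies between $0$ and $K|\pi_t|^2$.*

*Proof.* The process $Y$ is a supermartingale, and $Y_\rho\le0$ on $\{\rho<T\}$. Hence $E[Y_\rho(Y_T-Y_\rho)]\ge0$, which gives (3.1).

For a stopped control, $Y$ is positive before $\rho$ and constant from $\rho$ on. Therefore
$$V_t=\sum_{s\le t}\big((\pi_s\cdot\Delta R_s-y_s)^+\big)^2,$$
and $V$ has the stated drift. Also $Y_{t-}\pi_t=y_t\pi_t$. By the product rule, $Y^2$ has drift $-2y\,\pi\cdot b+\pi'c\pi$. The local martingales here are martingales, because $\sup_t|Y_t|\in L^2$ and $\pi\in\mathcal U_T$. Since $\Lambda(q)=qY^2+(1-q)V$, we get (3.2). The last claim follows from Assumption 2.1. ∎

By (3.1), the infimum in (2.1) can be taken over stopped controls. If $u$ is bounded, predictable and $\Gamma$-valued, the Lipschitz equation $dY=-Y_-^+\,u\cdot dR$ has a unique square integrable solution. The control $\pi=yu$ is then admissible and stopped. We call it the *feedback* $u$.

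For a feedback, the first two terms of (3.2) are $-y^2$ times the expression maximized in (2.2). The last term is at most $qKy^2|u|^2$, which is small compared with $qy^2u\cdot b$ when $u$ is small. The next lemma tells us when $u$ must be small.

**Lemma 3.2.** *For $k\ge1$ we have*
$$\Psi_t(ku)\ge k^2\Psi_t(u),\qquad kH_t(q)\le H_t(kq)\le k^2H_t(q).\tag{3.3}$$
*For $q\le1$ we have $\beta^2q^2/K\le H_t(q)\le2Kq$.*

*Suppose that $H_t(q)\le h$ and that $\varepsilon:=h/(\beta q)\le\beta/(2K)$. Then every maximizer in (2.2) satisfies $|u|\le2K\varepsilon/\beta$. Moreover, for all $\pi\in\Gamma$ and $y\ge0$,*
$$\Psi_t(\pi,y)\ge2qy\,\pi\cdot b_t-y^2H_t(q),\tag{3.4}$$
$$|\pi|^2\le\varepsilon^2\big(y^2+\Psi_t(\pi,y)/h\big).\tag{3.5}$$

*Proof.* The first inequality in (3.3) follows from $(kx-1)^+\ge k(x-1)^+$. The second follows from $\Psi_t\ge0$. For the third, substitute $u=kv$ in the definition of $H_t(kq)$. The bound $H_t(q)\le2Kq$ is clear. For the lower bound, take $|u|=\beta q/K$ and use $\Psi_t(u)\le K|u|^2$.

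Now let $u\in\Gamma$. If $|u|=\varepsilon$, then $\Psi_t(u)\ge2q\beta\varepsilon-h=h$. By (3.3),
$$\Psi_t(u)\ge h|u|^2/\varepsilon^2=\beta q|u|^2/\varepsilon\qquad\text{whenever }|u|\ge\varepsilon .$$
This proves (3.5) for $y=1$. It also shows that $2q\,u\cdot b_t-\Psi_t(u)<0$ when $|u|>2K\varepsilon/\beta$. Since $2K\varepsilon/\beta\le1$, we get the bound on maximizers, and (3.4) for $y=1$. The case $y>0$ follows by homogeneity, and the case $y=0$ by monotone convergence. ∎

### 3.2 Estimates for the state process

Part (a) below is the key estimate. It says that a control which overshoots little has a small martingale part.

**Lemma 3.3.** *Let $s<t$ and $L=A_t-A_s$.*

*(a) Let $q,h>0$ be constants with $H_r(q)\le h$ on $(s,t]$. Suppose that $\varepsilon=h/(\beta q)$ satisfies $\varepsilon\le\beta/(2K)$ and $16K\varepsilon^2L\le1$. For a stopped control put $N^*=\sup_{s\le r\le t}|\int_s^r\pi\cdot dM|$. Then $y_r\le Y_s^++N^*$ on $(s,t]$, and*
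$$\frac1{4K}E_s(N^*)^2\le E_s\int_s^t|\pi|^2dA\le4\varepsilon^2\Big(LU_s+\frac{E_s[V_t-V_s]}h\Big).\tag{3.6}$$

*(b) Let $0<\delta\le1/2$ and $0<\eta\le1$. Let $u_r^*$ be a maximizer for $H_r((1-\delta)q)$, and suppose that $K\eta|u_r^*|\le2\delta\beta$. Then the feedback $\eta u^*$ satisfies*
$$\ell_r(q)\le-\eta(1-\delta)^2y_r^2H_r(q).$$
*The hypothesis always holds if $\delta=1/2$ and $\eta\le\beta/K$.*

*(c) There is a constant $C_L$, depending only on $K$ and $L$, with the following property. For every feedback with $|u|\le\eta\le1$ on $(s,t]$, and every predictable $g$ with values in a fixed interval $[0,h]$,*
$$E_s\int_s^ty^2g\,dA\ge U_s\Big(E_s\int_s^tg\,dA-C_L\eta h\Big).$$

*Proof.* (a) The bound on $y_r$ holds because $\pi\cdot b\ge0$. The first inequality in (3.6) is Doob's. Let $I$ be the middle term, which is finite. By (3.5) and Lemma 3.1,
$$I\le\varepsilon^2\big(2LU_s+8KL\,I+E_s[V_t-V_s]/h\big).$$
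Since $8K\varepsilon^2L\le1/2$, the claim follows.

(b) We have $\Psi_r(\eta u^*)\le\eta\Psi_r(u^*)$ by (3.3). By the hypothesis and Assumption 2.2, $qK\eta^2|u^*|^2\le2\delta q\eta\,u^*\cdot b_r$. So (3.2) gives $\ell_r(q)\le-\eta y_r^2H_r((1-\delta)q)$. Now use (3.3).

(c) Put $\Delta=\sup_{s\le r\le t}|Y_r-Y_s|$. The Cauchy–Schwarz and Doob inequalities give
$$E_s\Delta^2\le2(K^2L+4K)\eta^2E_s\int_s^ty^2dA\le4(K^2L+4K)L\eta^2\,(U_s+E_s\Delta^2).$$
So $E_s\Delta^2\le C\eta^2U_s$ for $\eta$ below a threshold, where $C$ and the threshold depend only on $K$ and $L$. Since $y_r^2\ge U_s-2Y_s^+\Delta$, the claim follows for such $\eta$. For larger $\eta$ it is trivial once $C_L\eta\ge L$. ∎

## 4 Solving the Problem on a Long Horizon

### 4.1 The growth law

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 2.3 hold, and put $h_0=\lim_{q\downarrow0}\bar H(q)/q$.*

*(i) If $h_0>0$, then $\liminf_{T\to\infty}T^{-1}\log S_T>0$.*

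*(ii) If $h_0=0$, then $S_T$ is finite for every $T$, and*
$$\lim_{T\to\infty}\frac1T\,\Theta\Big(\frac1{1+S_T^2}\Big)=1,\qquad\text{where }\ \Theta(p)=\int_p^1\frac{dq}{\bar H(q)} .$$
*In particular $\log S_T=o(T)$.*

*Proof.* (i) We have $\bar H(q)\ge h_0q$ on $(0,1]$. Take $L$ from Assumption 2.3 with $\delta=1/2$. Use the feedback of Lemma 3.3(b) with $\delta=1/2$ and $\eta\le\beta/K$. Lemma 3.3(c), with $h=2Kq$, gives
$$E_n\Lambda_{n+L}(q)-\Lambda_n(q)\le-\frac\eta4\,U_n\Big(\frac{h_0L}2-2C_LK\eta\Big)q .$$
For small $\eta$ we get $E_n\Lambda_{n+L}(q)\le\Lambda_n((1-a)q)$, with $a\in(0,1)$ independent of $n$ and $q$. Concatenating these feedbacks gives $p_{kL}\le(1-a)^k$.

(ii) Fix $\delta\in(0,1/4)$ and take the corresponding $L$. Put $h=K_1\bar H(q)$ and $\varepsilon=h/(\beta q)$. Then $\varepsilon\to0$ as $q\to0$.

*Step 1. For small $q$, every stopped control satisfies*
$$E_n\Lambda_{n+L}(q)\ge\Lambda_n\big(q-(1+6\delta)L\bar H(q)\big).\tag{4.1}$$

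By (3.3), $H_t(q/(1-\delta))\le(1-\delta)^{-2}H_t(q)\le2h$. So (3.4) applies at $q/(1-\delta)$ when $q$ is small. With $\Psi=\Psi_t(\pi_t,y_t)$, it gives
$$\ell_t(q)\ge\delta\Psi+(1-\delta)\Big(\Psi-\frac{2q}{1-\delta}\,y\,\pi\cdot b\Big)\ge\delta\Psi-\frac{y^2H_t(q)}{1-\delta}.$$
On $(n,n+L]$ we have $y^2\le(1+\delta)U_n+(1+1/\delta)(N^*)^2$. Put $v=E_n[V_{n+L}-V_n]\ge0$ and $C_\delta=(1+1/\delta)/(1-\delta)$. By Assumption 2.3 and (3.6),
$$E_n\Lambda_{n+L}(q)-\Lambda_n(q)\ge\delta v-\frac{(1+\delta)^2}{1-\delta}L\bar H(q)U_n-16KC_\delta\varepsilon^2L\,(hLU_n+v).$$
For small $q$ we have $16KK_1C_\delta\varepsilon^2L\le\delta$. Then the terms in $v$ have a nonnegative sum. Since $(1+\delta)^2/(1-\delta)+\delta\le1+6\delta$, we get (4.1).

*Step 2. For small $q$, some feedback on $(n,n+L]$ satisfies*
$$E_n\Lambda_{n+L}(q)\le\Lambda_n\big(q-(1-4\delta)L\bar H(q)\big).\tag{4.2}$$

By (3.3), $H_t((1-\delta)q)\le(1-\delta)h$. By Lemma 3.2, its maximizers have norm at most $2K\varepsilon/\beta$. For small $q$ we can therefore apply Lemma 3.3(b) with $\eta=1$. Lemma 3.3(c) then gives
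$$E_n\Lambda_{n+L}(q)-\Lambda_n(q)\le-(1-\delta)^2U_n\Big((1-\delta)L\bar H(q)-\frac{2KC_L\varepsilon}\beta\,h\Big).$$
Since $(1-\delta)^3\ge1-3\delta$ and $\varepsilon\to0$, this proves (4.2).

*Step 3. From the terminal weight $1$ to a small weight.* Choose $q_0\in(0,1]$ such that (4.1), (4.2) and $3L\bar H(q)<q$ hold for all $q\le q_0$ and all $n$.

For any $q\le1$, use Lemma 3.3(b) with $\delta=1/2$ and a small fixed $\eta$. Combine it with $H_t(q)\ge\beta^2q^2/K$ and with Lemma 3.3(c) for $g=1$. This gives a feedback with
$$E_n\Lambda_{n+1}(q)\le\Lambda_n(q-aq^2),$$
where $a\in(0,1)$ does not depend on $n$ or $q$. The iterates of $q\mapsto q-aq^2$ starting at $1$ tend to zero. So there is an integer $n_0$ such that, for every $n$, some feedback satisfies $E_nY_{n+n_0}^2\le\Lambda_n(q_0)$.

*Step 4. Iteration.* For $\kappa\in\{1+6\delta,\,1-4\delta\}$ define
$$q_0^\kappa=q_0,\qquad q_{k+1}^\kappa=q_k^\kappa-\kappa L\bar H(q_k^\kappa).$$
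Apply (4.1) and (4.2) block by block, backward in time. Since $\Lambda_0(q)=q$ and $Y^2\ge\Lambda(q_0)$, we obtain
$$p_{kL}\ge q_k^{1+6\delta}>0,\qquad p_{kL+n_0}\le q_k^{1-4\delta}.\tag{4.3}$$

The sequence $q_k=q_k^\kappa$ decreases to zero, and $q_{k+1}/q_k\to1$ because $h_0=0$. On $[q_{k+1},q_k]$ we have $(q_{k+1}/q_k)^2\bar H(q_k)\le\bar H(q)\le\bar H(q_k)$. Hence $\Theta(q_{k+1})-\Theta(q_k)\to\kappa L$, and so $\Theta(q_k)\sim\kappa Lk$. Both $\Theta$ and $T\mapsto p_T$ are nonincreasing. Thus (4.3) gives
$$1-4\delta\le\liminf_{T\to\infty}\frac{\Theta(p_T)}T\le\limsup_{T\to\infty}\frac{\Theta(p_T)}T\le1+6\delta .$$
Now let $\delta\to0$. The last assertion follows because $\Theta(p)/\log(1/p)\to\infty$ as $p\to0$. ∎

**Remark 4.1.** Let $b$ and $\nu$ be constant. Then $h_0>0$ if and only if $u\cdot z$ is bounded above, $\nu$-a.e., for some nonzero $u\in\Gamma$. Indeed, a small multiple of such a $u$ has $\Psi=0$, which gives $h_0>0$. If there is no such $u$, then $\Psi>0$ on $\Gamma\setminus\{0\}$. By compactness, the maximizers in (2.2) then tend to zero with $q$, and $H(q)=o(q)$.

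### 4.2 Power tails and general random coefficients

Let Assumptions 2.2 and 2.4 hold. Put
$$\gamma=\frac\alpha{\alpha-1},\qquad\varphi_t=\min\{\Phi_t(u):u\in\Gamma,\ u\cdot b_t=1\},\qquad\xi_t=(\alpha-1)\Big(\frac2\alpha\Big)^\gamma\varphi_t^{-1/(\alpha-1)} .$$
The processes $\varphi$ and $\xi$ are bounded and bounded away from zero, and
$$\max_{x\ge0}\,(2qx-\varphi_tx^\alpha)=\xi_tq^\gamma.\tag{4.4}$$
By (3.3), for each $\varepsilon_0>0$ the ratio $\Psi_t(u)/|u|^2$ is bounded away from zero on $\{u\in\Gamma:|u|\ge\varepsilon_0\}$. So for small $q$, only vectors with $|u|<\varepsilon_0$ matter in (2.2). It follows that
$$H_t(q)=(1+o(1))\,\xi_tq^\gamma\quad\text{as }q\to0,\text{ uniformly in }(t,\omega).\tag{4.5}$$
Together with Lemma 3.2, this shows that $H_t(q)/q^\gamma$ is bounded and bounded away from zero on $(0,1]$.

Consider the scalar backward equation
$$Q_t=E_t\Big[1-\int_t^T\xi_rQ_r^\gamma\,dr\Big],\qquad0\le t\le T.\tag{4.6}$$
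After truncating $Q$ to $[0,1]$ in the driver, this is a Lipschitz equation, which is solved by Picard iteration. Compare it with the ordinary equations in which $\xi$ is replaced by its bounds. We find that (4.6) has a unique solution $Q=Q^T$ with values in $[0,1]$, and that
$$C^{-1}(1+T-t)^{1-\alpha}\le Q_t\le C(1+T-t)^{1-\alpha}\tag{4.7}$$
with $C$ independent of $T$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 2.4 hold.*

*(i) We have $S_T^2\,Q_0^T\to1$ as $T\to\infty$. In particular $S_T^2$ is of exact order $T^{\alpha-1}$.*

*(ii) Let $\pi=\pi^T\in\mathcal U_T$ be any family with $S(\pi^T)/S_T\to1$. Then*
$$\frac{E\big[((G_T-EG_T)^-)^2\big]}{\operatorname{Var}G_T}\to0.\tag{4.8}$$
*For $\kappa>0$ let $B_\kappa=\{(t,\omega):\Phi_t(\pi_t)>(1+\kappa)\varphi_t\,(\pi_t\cdot b_t)^\alpha\}$. Then*
$$\frac1{EG_T}\,E\int_0^T1_{B_\kappa}\,\pi_t\cdot b_t\,dt\to0.\tag{4.9}$$

Statement (4.9) says that almost all of the expected gain is earned on portfolios which nearly minimize $\Phi_t$ among portfolios with the same premium.

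*Proof.* *Step 1. Bounds of the right order.* There are constants $a_0,C_0>0$ such that the following holds whenever $T-s\ge1$. Every stopped control satisfies
$$E\Lambda_T(1/2)\ge E\Lambda_s\big(a_0(T-s)^{1-\alpha}\big),\tag{4.10}$$
and every stopped control on $[0,s]$ can be continued so that
$$EY_T^2\le E\Lambda_s\big(C_0(T-s)^{1-\alpha}\big).\tag{4.11}$$

Indeed, for a smooth deterministic function $q(t)$, the process $\Lambda_t(q(t))$ has drift $\dot q\,y^2+\ell_t(q)$. For (4.10), solve $\dot q=Cq^\gamma$ with $C$ an upper bound for $H_t(q)/q^\gamma$. Take $q(T)\le1/2$ so small that (3.4) applies. Then the drift is nonnegative. For (4.11), solve $\dot q=aq^\gamma$ with $q(T)=1$ and $a>0$ small. The feedback of Lemma 3.3(b), with $\delta=1/2$ and $\eta=\beta/K$, makes the drift nonpositive.

Taking $s=0$ gives $a_0T^{1-\alpha}\le p_T\le C_0T^{1-\alpha}$ for $T\ge1$.

*Step 2. Two random weights.* Fix $\zeta\in(0,1/2)$. For $a\in(0,1)$ and $\delta\in(0,\zeta)$, to be chosen, put $s=(1-\delta)T$ and
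$$Z_t^\pm=\chi_t^\pm Q_t,\qquad\chi_t^\pm=(1\pm\zeta)(1-t/T)^{\mp a},\qquad0\le t\le s .$$
The drift of $Z^\pm$ is
$$g_t^\pm=Z_t^\pm\Big(\xi_tQ_t^{\gamma-1}\pm\frac a{T-t}\Big).$$
By (4.7), there is $a_1>0$ with $\xi_tQ_t^{\gamma-1}\ge a_1/(T-t)$ when $T-t\ge1$. Choose $a$ with
$$2a<a_1\min\{(1+\zeta)^{\gamma-1}-1,\ 1-(1-\zeta)^{\gamma-1}\}.$$
Then use (4.7) to choose $\delta$ so small that, for large $T$,
$$Z_s^-\le a_0(\delta T)^{1-\alpha},\qquad Z_s^+\ge C_0(\delta T)^{1-\alpha}.\tag{4.12}$$

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\zeta$ fixed. Uniformly on $[0,s]$ we have $Z^\pm=O(T^{1-\alpha})$ and $g^\pm=O(T^{-\alpha})$. By (4.5),
$$H_t(Z_t^\pm)=(1+o(1))\,Z_t^\pm(\chi_t^\pm)^{\gamma-1}\xi_tQ_t^{\gamma-1}.$$
Since $\chi^+\ge1+\zeta$ and $\chi^-\le1-\zeta$, the choice of $a$ gives, for large $T$,
$$g_t^-\ge H_t(Z_t^-),\qquad g_t^+\le H_t(Z_t^+),\qquad0\le t\le s.\tag{4.13}$$
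Since $a<\alpha-1$, we also have $Z_t^-\ge a_2T^{1-\alpha}$, with $a_2>0$ independent of $\zeta$.

*Step 3. The martingale part of the weight is negligible.* Let $(Z,g)$ be either pair $(Z^\pm,g^\pm)$. Let $\pi$ be stopped, with $E\int_0^s|\pi|^2dt=O(1/T)$. We claim that
$$E\Lambda_s(Z_s)=Z_0+E\int_0^s\big(gy^2-2Zy\,\pi\cdot b+\Psi_t(\pi,y)\big)dt+o(T^{1-\alpha}).\tag{4.14}$$

Put $D_t=1-\int_0^t\pi\cdot b\,dr$. This process is continuous and nonincreasing. So $(D^+)^2$ is bounded and has no covariation with $Z$. The product rule gives
$$E[Z_s(D_s^+)^2]=Z_0+E\int_0^s\big(g(D^+)^2-2ZD^+\pi\cdot b\big)dt .$$
Let $N^*=\sup_{t\le s}|Y_t-D_t|$. By Doob's inequality, $\|N^*\|_2=O(T^{-1/2})$. We have
$$|y-D^+|\le N^*,\qquad|y^2-(D^+)^2|\le N^*(2+N^*),$$
and the same bounds hold with $Y^+$ in place of $y$. Also $\|\int_0^s\pi\cdot b\,dt\|_2=O(1)$ by the Cauchy–Schwarz inequality. So replacing $D_s^+$ by $Y_s^+$ on the left, and $D^+$ by $y$ on the right, costs $O(T^{1-\alpha}T^{-1/2})$. Adding $EV_s=E\int_0^s\Psi_t(\pi,y)\,dt$ proves (4.14).

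*Step 4. The upper bound.* On $[0,s]$, use as feedback a maximizer $u_t$ for $H_t(Z_{t-}^+)$. By Lemma 3.2, $|u|=O(1/T)$. The drift of $Y^2$ is at most $K|u|^2y^2$. So $EY_t^2=O(1)$ by Gronwall's lemma, and $E\int_0^s|\pi|^2dt=O(1/T)$.

The integrand in (4.14) is now $y^2(g^+-H_t(Z^+))$, which is nonpositive by (4.13). Continue the control as in (4.11) and use (4.12). This gives
$$p_T\le(1+\zeta)Q_0+o(T^{1-\alpha}).$$

*Step 5. The lower bound.* Let $\pi$ be stopped, with $EY_T^2\le2C_0T^{1-\alpha}$. Apply Lemma 3.3(a) on $(0,T]$ with $q=T^{1-\alpha}$ and $h=Cq^\gamma=CT^{-\alpha}$. Then $\varepsilon=O(1/T)$, and
$$E\int_0^T|\pi|^2dt=O(1/T).\tag{4.15}$$
Put
$$\sigma_t=\Psi_t(\pi_t,y_t)-2Z_t^-y_t\,\pi_t\cdot b_t+y_t^2H_t(Z_t^-).$$
By (3.4), $\sigma_t\ge0$ for large $T$. Note that $Y_T^2=\Lambda_T(1/2)+U_T/2$. So (4.10) and (4.12)–(4.14) give, uniformly over such controls,
$$EY_T^2\ge(1-\zeta)Q_0+\tfrac12EU_T+E\int_0^s\sigma_t\,dt+o(T^{1-\alpha}).\tag{4.16}$$
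Since $\zeta$ is arbitrary, Step 4, (4.16) and (4.7) prove (i).

*Step 6. Proof of (4.8).* Both claims in (ii) are invariant under scaling of $\pi$. Scale $\pi$ so that $EG_T=EG_T^2$. Then
$$EY_T=EY_T^2=\frac1{1+S(\pi)^2}\sim p_T .$$
By (3.1), $E\hat Y_T^2\sim p_T$ and $E(Y_T-\hat Y_T)^2=o(p_T)$. Applying (4.16) to $\hat\pi$, we get
$$\limsup_{T\to\infty}T^{\alpha-1}\Big(\tfrac12E(\hat Y_T^+)^2+E\int_0^s\sigma_t\,dt\Big)\le C\zeta,\tag{4.17}$$
with $C$ independent of $\zeta$. Hence $E(\hat Y_T^+)^2=o(p_T)$, and so $E(Y_T^+)^2=o(p_T)$. Finally $(G_T-EG_T)^-=(Y_T-EY_T)^+\le Y_T^+$ and $\operatorname{Var}G_T\sim p_T$. This proves (4.8).

*Step 7. Proof of (4.9).* We have $EG_T\to1$ and $E\int_0^T(\pi-\hat\pi)\cdot b\,dt=E[\hat Y_T-Y_T]\to0$. So we may replace $\pi$ by $\hat\pi$.

Define $\kappa'>0$ by $(1+\kappa')^\alpha=1+\kappa/2$. We claim that for all small $q$, every $u\in\Gamma$ with $\Phi_t(u)>(1+\kappa)\varphi_t(u\cdot b_t)^\alpha$ satisfies
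$$\Psi_t(u)\ge2(1+\kappa')q\,u\cdot b_t-H_t(q).$$
Choose $\varepsilon_0$ so that $\Psi_t(u)\ge(1+3\kappa/4)\varphi_t(u\cdot b_t)^\alpha$ for all such $u$ with $|u|\le\varepsilon_0$. For these $u$, (4.4) gives
$$2(1+\kappa')q\,u\cdot b_t-\Psi_t(u)\le\Big(\frac{1+\kappa/2}{1+3\kappa/4}\Big)^{1/(\alpha-1)}\xi_tq^\gamma,$$
and the claim follows from (4.5). For $|u|\ge\varepsilon_0$ it holds because $\Psi_t(u)/|u|^2$ is bounded away from zero.

Consequently $\sigma_t\ge2\kappa'a_2T^{1-\alpha}y\,\pi\cdot b$ on $B_\kappa$ for $t\le s$. By (4.17),
$$\limsup_{T\to\infty}E\int_0^s1_{B_\kappa}\,y\,\pi\cdot b\,dt\le\frac{C\zeta}{2\kappa'a_2}.$$
On $(s,T]$ we use the drift of $Y^2$, the inequality $V_s\le Y_T^2$, (4.15) and (4.10). They give
$$2E\int_s^Ty\,\pi\cdot b\,dt\le EU_s+O(1/T)\le\frac{2C_0}{a_0}\delta^{\alpha-1}+O(1/T).$$
Since $\delta<\zeta$ and $\zeta$ is arbitrary, $E\int_0^T1_{B_\kappa}\,y\,\pi\cdot b\,dt\to0$.

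It remains to remove the factor $y$. Let $\eta>0$, and take $D$ and $N^*$ as in Step 3, now on $[0,T]$. If $y_t\le\eta$, then $D_t\le\eta+N^*$. Therefore
$$\int_0^T1_{\{y\le\eta\}}\,\pi\cdot b\,dt\le(\eta+N^*-D_T)^+\le\eta+2N^*+|Y_T| .$$
The expectation of the right side tends to $\eta$. On $\{y>\eta\}$ we have $\pi\cdot b\le\eta^{-1}y\,\pi\cdot b$. So the upper limit in (4.9) is at most $\eta$, and we let $\eta\to0$. ∎

## 5 General Premia and the Market with One Default

In this section we drop Assumption 2.2. We take $A_t=t$, and we let $b$ and $c$ be constant, with $c$ positive definite. Define $\theta_\pm\ge0$ by
$$\theta_\pm^2=\max_{u\in\Gamma}\,(\pm2u\cdot b-u'cu),$$
and let $w_\pm$ be maximizers. Optimizing along rays shows that $\pm w_\pm\cdot b=w_\pm'cw_\pm=\theta_\pm^2$, and that $\theta_\pm$ are the numbers described in the introduction. Put
$$F(a)=\theta_+^2\int_0^Te^{a^2t}dt .$$

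When $\theta_+>0$, we define a market with one default as follows. Let $v=cw_+/\theta_+$. Then $c-vv'\ge0$ by the Cauchy–Schwarz inequality, and $(c-vv')w_+=0$. Let $W$ be an $m$-dimensional Brownian motion, and let $\tau$ be an independent exponential time with rate $\lambda$. Put $J_t=1_{\{\tau\le t\}}-\lambda(t\wedge\tau)$ and
$$dR_t^\lambda=b\,dt+1_{\{t\le\tau\}}(c-vv')^{1/2}dW_t+\lambda^{-1/2}v\,dJ_t+1_{\{t>\tau\}}c^{1/2}dW_t.\tag{5.1}$$
This market has the given $b$ and $c$ for every $\lambda>0$. It is of the type studied in [6], except that the diffusion matrix before the default is singular.

**Theorem 5.1.** *For every closed cone and every market with these $b$ and $c$, whatever the random kernel $\nu_t$,*
$$F(\theta_+\wedge\theta_-)\le S_T^2\le F(\theta_+\vee\theta_-).\tag{5.2}$$
*The Brownian market has $S_T^2=F(\theta_+)$. If $\Gamma$ is convex and $\theta_+>0$, then the market (5.1) has $S_T^2\to F(\theta_-)$ as $\lambda\to0$. So both bounds are sharp for convex cones.*

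*Proof.* Let $a$ be $\theta_+\wedge\theta_-$ or $\theta_+\vee\theta_-$. Put
$$k(t)=e^{-a^2(T-t)},\qquad P_\pm(t)=\Big(1+\theta_\pm^2\int_0^{T-t}e^{a^2r}dr\Big)^{-1},$$
$$\mathcal V(t,x)=P_+(t)(x^+)^2+P_-(t)(x^-)^2 .$$
Then $\dot P_\pm=\theta_\pm^2P_\pm^2/k$. For the first choice of $a$ we have $k=P_+\vee P_-$, and for the second $k=P_+\wedge P_-$. Let
$$I(\pi)=E\int_0^T\big(\mathcal V_t-\mathcal V_x\,\pi\cdot b+k\,\pi'c\pi\big)(t,Y_{t-})\,dt .$$
By the definition of $\theta_\pm$, the integrand is nonnegative. It vanishes for the admissible control $\pi=(P_+Y_-^+w_++P_-Y_-^-w_-)/k$.

Mollify $\mathcal V$ in $x$. The second derivative of the mollified function lies between $2(P_+\wedge P_-)$ and $2(P_+\vee P_-)$. Apply Itô's formula, take expectations and remove the mollification. For the first choice of $a$ we get $EY_T^2\le P_+(0)+I(\pi)$, and for the second we get $EY_T^2\ge P_+(0)+I(\pi)$. Since $P_+(0)=1/(1+F(a))$, this proves (5.2).

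The Brownian value is (1.1). It is also the case $\nu=0$ of (5.4) below.

Now let $\Gamma$ be convex and consider (5.1). We first bound $p_T$ from above. Put
$$g(t)=\frac{\theta_+e^{\theta_-^2(T-t)}}{1+F(\theta_-)} .$$
Use $\pi_t=g(t)w_+/\theta_+$ for $t\le\tau$, and $\pi_t=Y_{t-}^-w_-$ afterwards. Before $\tau$, the shortfall equals $x(t)=1-(\theta_+-\sqrt\lambda)\int_0^tg(r)\,dr$. At $\tau\le T$ it jumps to $x(\tau)-g(\tau)/\sqrt\lambda$, which is negative for small $\lambda$. After that, its second moment decays at rate $\theta_-^2$. Hence
$$EY_T^2=e^{-\lambda T}x(T)^2+\int_0^Te^{-\lambda t}\big(g(t)-\sqrt\lambda\,x(t)\big)^2e^{-\theta_-^2(T-t)}dt\ \longrightarrow\ \frac1{1+F(\theta_-)} .$$

We next bound $p_T$ from below. Since $\Gamma$ is convex, the optimality of $w_\pm$ gives
$$u\cdot(b-\theta_+v)\le0,\qquad u\cdot(b+cw_-)\ge0\qquad(u\in\Gamma).\tag{5.3}$$
Let $D$ be the square integrable martingale with $D_0=1$ and
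$$dD_t=D_{t-}\big(-\theta_+\lambda^{-1/2}dJ_t+1_{\{t>\tau\}}(c^{1/2}w_-)\cdot dW_t\big).$$
For $\lambda<\theta_+^2$, it is positive before $\tau$ and negative from $\tau$ on. The drift of $DG$ is $D_-\pi\cdot(b-\theta_+v)$ up to $\tau$, and $D_-\pi\cdot(b+cw_-)$ afterwards. By (5.3), both are nonpositive. So $E[D_TY_T]\ge1$ for every control, and the Cauchy–Schwarz inequality gives
$$\frac1{p_T}\le ED_T^2=e^{(2\theta_+\sqrt\lambda-\lambda)T}+(\theta_+-\sqrt\lambda)^2\int_0^Te^{(2\theta_+\sqrt\lambda-\lambda)t}e^{\theta_-^2(T-t)}dt .$$
The right side tends to $1+F(\theta_-)$. ∎

**Remark 5.1.** Let $\Gamma=\mathbb R_+^m$, and let $b\ne0$ have nonnegative components. Then $\theta_-=0$, and the sharp bounds are
$$\theta_+^2T\le S_T^2\le e^{\theta_+^2T}-1 .$$
The constant position $\pi=w_+$ has squared Sharpe ratio $\theta_+^2T$ in every market with these $b$ and $c$. So it maximizes the worst-case Sharpe ratio of a long-only investor who knows only $b$ and $c$. A constant discounted position is also the form of the time-consistent strategy of Basak and Chabakauri [2] for constant coefficients.

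In this case (5.3) gives $v\ge0$, so the jump in (5.1) is upward and prices stay positive. For other data a component of the jump may be below $-1$. Then $R^\lambda$ should be read as the gain on contracts without limited liability.

We now let $\nu$ be constant too. For $r>0$ put
$$f_\pm(r)=\max_{u\in\Gamma}\{\pm2u\cdot b-u'cu-(r-1)\Psi(\pm u)\}.$$
Since $0\le\Psi(\pm u)\le u'cu$, these functions are finite, nonnegative, convex and nonincreasing. Also $f_\pm(1)=\theta_\pm^2$.

**Theorem 5.2.** *Let $b,c,\nu$ be constant, with $c$ positive definite. For every closed cone,*
$$\lim_{T\to\infty}\frac{\log(1+S_T^2)}T=\max\Big\{f_+(\infty),\ \sup_{r>0}\min\big(f_+(r),f_-(1/r)\big)\Big\}.$$
*The limit is positive if and only if either $\theta_+\theta_->0$, or there is $u\in\Gamma$ such that $u\cdot b>0$ and $u\cdot z$ is bounded above $\nu$-a.e.*

*Proof.* Consider the coupled Riccati system (compare [5, 16]), written in the time to maturity:
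$$\dot P_+=-P_+f_+(P_-/P_+),\qquad\dot P_-=-P_-f_-(P_+/P_-),\qquad P_\pm(0)=1.\tag{5.4}$$
The ratio $r=P_-/P_+$ solves $\frac d{dt}\log r=j(r)$, where $j(r)=f_+(r)-f_-(1/r)$. The function $j$ is locally Lipschitz and nonincreasing. So (5.4) has a global positive solution, and $r$ is monotone.

Apply the Meyer–Itô formula [14, Chapter IV] to $P_+(T-t)(Y_t^+)^2+P_-(T-t)(Y_t^-)^2$. On $\{\pm Y_{t-}>0\}$, with $u=\pi/|Y_{t-}|$, the drift is
$$Y_{t-}^2\big\{-\dot P_\pm+P_\pm(\mp2u\cdot b+u'cu)+(P_\mp-P_\pm)\Psi(\pm u)\big\}.$$
This is nonnegative, and it vanishes at the maximizers defining $f_\pm$, which are bounded on $[0,T]$. On $\{Y_{t-}=0\}$ the drift is nonnegative and vanishes for $\pi=0$. Hence $p_T=P_+(T)$, and the limit in the theorem equals $\lim_{T\to\infty}f_+(r(T))$.

There are three cases.

- If $r(T)\to r_*\in(0,\infty)$, then $j(r_*)=0$. The supremum in the theorem equals $f_+(r_*)$, which is at least $f_+(\infty)$.
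- If $r(T)\to\infty$, then $j>0$ everywhere. The supremum equals $f_-(0+)$, which is at most $f_+(\infty)$.
- If $r(T)\to0$, then $j<0$ everywhere. The supremum equals $f_+(0+)$, which is at least $f_+(\infty)$.

This proves the formula.

If $\theta_+\theta_->0$, the supremum is positive, as we see by taking $r=1$. Otherwise one of $f_\pm$ vanishes identically, and the supremum is zero. Finally, by compactness,
$$f_+(\infty)=\max\{2u\cdot b-u'cu:u\in\Gamma,\ \Psi(u)=0\}.$$
This is positive exactly under the second condition of the theorem. ∎

So in a Lévy market with $\theta_+>0$, one admissible portfolio with a negative premium restores exponential growth. Apart from the boundary case of nonzero portfolios with zero premium, Theorem 4.1 covers all the markets of Theorem 5.2 in which $S_T$ is positive and grows more slowly than exponentially.

## 6 Application to Portfolio Selection

Consider a bank account and one stock that cannot be sold short, so that $\Gamma=\mathbb R_+$. Let the premium $b>0$ and the measure $\nu$ be constant. In continuous time, $\nu$ is the Lévy measure of the returns. In discrete time, it is the law of the one-period excess return, restricted to $z\ne0$. Write $\bar\nu(x)=\nu((x,\infty))$. By Remark 4.1, the growth is subexponential exactly when $\bar\nu(x)>0$ for all $x$.

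**Theorem 6.1.** *In this market the following hold, where $x\to\infty$ and $T\to\infty$.*

*(a) If $\bar\nu(x)\sim Cx^{-\alpha}$ with $C>0$ and $\alpha>2$, then*
$$S_T^2\sim\frac{(\alpha-1)(\alpha-2)}{2C}\Big(\frac{2b}\alpha\Big)^\alpha T^{\alpha-1}.$$

*(b) If $-\log\bar\nu(x)\sim(\log x)^2/(2\sigma^2)$ with $\sigma>0$, then*
$$\log S_T^2\sim\frac{(\log T)^2}{2\sigma^2}.$$

*(c) If $-\log\bar\nu(x)\sim(x/a)^k$ with $a,k>0$, then*
$$\log S_T^2\sim\Big(\frac{2(k+1)bT}{ka}\Big)^{k/(k+1)}.$$

*Proof.* In each case we compute $\Theta$ and apply Theorem 4.1(ii).

(a) By dominated convergence, as $u\downarrow0$,
$$\Psi(u)=2\int_1^\infty(w-1)\,\bar\nu(w/u)\,dw\sim\frac{2Cu^\alpha}{(\alpha-1)(\alpha-2)} .$$
As in (4.5), $H(q)\sim\xi q^\gamma$, where $\xi$ is computed from $\varphi=2C/((\alpha-1)(\alpha-2)b^\alpha)$. Hence $\Theta(p)\sim(\alpha-1)p^{-1/(\alpha-1)}/\xi$, and $1/p_T\sim(2/\alpha)^\alpha T^{\alpha-1}/\varphi$.

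(b), (c) All moments of $\nu$ on $(1,\infty)$ are finite. For $0<u\le1$ and $\eta\in(0,1)$ we have, using Hölder's inequality in the last step,
$$\eta^2\,\bar\nu\big((1+\eta)/u\big)\le\Psi(u)\le\int_{z>1/u}z^2\nu(dz)\le C_\eta\,\bar\nu(1/u)^{1-\eta}.$$
So $\log\Psi(u)\sim\log\bar\nu(1/u)$ as $u\downarrow0$.

The function $\Psi$ is continuous, and it is strictly increasing by (3.3). A maximizer in (2.2) satisfies $\Psi(u)\le2bq$. Hence, for small $q$,
$$2bq\,\Psi^{-1}(q^{1+\eta})-q^{1+\eta}\le H(q)\le2bq\,\Psi^{-1}(2bq).$$
Put $l=\log(1/q)$, and recall that $\eta$ is arbitrary. In case (b) we get $\log(q/H(q))\sim\sigma\sqrt{2l}$, and so $\log\Theta(e^{-l})\sim\sigma\sqrt{2l}$. In case (c) we get $q/H(q)\sim a\,l^{1/k}/(2b)$, and so
$$\Theta(e^{-l})\sim\frac{ka}{2(k+1)b}\,l^{(k+1)/k}.$$
Inverting these relations proves (b) and (c). ∎

Kou's model [10] falls under (a), with $\alpha$ the decay rate of the upward log-jumps, provided $\alpha>2$. The exponent $\alpha-1$ does not depend on how rare the jumps are.

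Merton's model [13] falls under (b), with $\sigma^2$ the variance of a log-jump. So does the Black–Scholes market with volatility $\sigma_0$ and trading dates $\Delta$ apart, with $\sigma^2=\sigma_0^2\Delta$. Thus the exponential growth found in [12] for continuous trading fails for every fixed $\Delta>0$.

The multi-period model with i.i.d. Gaussian excess returns $N(b,\sigma^2)$ falls under (c), with $k=2$ and $a=\sigma\sqrt2$. With $\theta=b/\sigma$ we get
$$\log S_T^2\sim\big(\tfrac92\,\theta^2T^2\big)^{1/3}.$$
If short sales are allowed, $\log(1+S_T^2)=T\log(1+\theta^2)$ by [11]. The constraint changes the order of growth even though it does not bind in the one-period problem.

Finally, take $m$ stocks in continuous time, with $\Gamma=\mathbb R_+^m$, constant premia $b_i>0$ and any bounded predictable diffusion matrix. Suppose that the stocks jump separately, with constant Lévy measures whose tails satisfy $\bar\nu_i(x)\sim C_ix^{-\alpha}$, where $C_i>0$ and $\alpha>2$. Then Assumption 2.4 holds with
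$$\Phi(u)=\frac2{(\alpha-1)(\alpha-2)}\sum_{i=1}^mC_iu_i^\alpha .$$
The minimizer of $\Phi$ on $\{u\in\mathbb R_+^m:u\cdot b=1\}$ is unique, and its weights are
$$u_i\propto(b_i/C_i)^{1/(\alpha-1)} .$$
By Theorem 4.2(ii), as $T\to\infty$ an efficient investor earns all but a vanishing fraction of the expected gain while holding the stocks in nearly these proportions. They depend only on the premia and the upper tails of the jumps.
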